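# Explicit Global Attitude and Momentum Stabilization in Circular Orbit by Constrained Reaction Wheels Alone, with Sharp Recovery Orders for Triaxial Spacecraft

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that three reaction wheels with hard momentum and torque limits can recover a rigid spacecraft from any tumble, using the gravity gradient to unload momentum. The orbit is circular with rate $n$, the state and inertia are known, and $\bar J$ is the largest principal moment. For every nonspherical body with $h_{\max}\ge30n\bar J$ and $u_{\max}\ge300n^2\bar J$, a closed-form law with one switch makes an Earth-pointing attitude with the wheels at rest globally asymptotically stable (GAS) in the absence of other torques. Both limits always hold, and the initial momentum $H_0$ is unrestricted. We then determine the cost of recovery for three distinct principal moments and arbitrary positive limits. As $H_0\to\infty$, the worst-case minimum recovery time has order $H_0^2/[n^2\bar J(h_{\max}+n\bar J)]$. Under unknown disturbances of size $\bar d\to0$, the point of no return lies at a momentum of order $n^2\bar J(h_{\max}+n\bar J)/\bar d$. The constants in both laws depend only on the inertia ratios. These orders are attained by a second, sampled-data controller that locks the tumble onto a resonance.

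## I. Introduction

Wheel-based attitude control rests on a premise: the total angular momentum must fit inside the wheels. Urrios, Vazquez and Pacheco-Ramos [1] give an *explicit*, *GAS* law with *hard constraints* under this premise, assuming $H_0<h_{\max}$ and no external torque. Their stability statement is six-dimensional, because the momentum is conserved, and disturbances are left open. In orbit the momentum is a state, and it may exceed the capacity of the wheels. To our knowledge, no previous design has the three properties on the resulting nine-dimensional space.

**Gravity-gradient unloading (local).** Tilting the spacecraft to remove stored momentum is an old idea [2]. Linear designs [3] and constrained predictive controllers [4], [5] develop it near an equilibrium, with wheels that can hold the attitude.

**Energy methods (explicit, several attractors).** Gyroscopic dampers [6] and Lyapunov designs [7] exploit the energy in the orbital frame. That energy has several minima, so dissipating it does not select the final attitude.

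**Recurrence (global, not constructive).** Lian, Wang and Fu [8] prove controllability of spacecraft with wheels in a central field. Such arguments provide neither a feedback formula nor a recovery time.

This paper first gives an explicit, constrained GAS law in nine dimensions for every nonspherical body, under a numerical sizing condition on the wheels. Nonsphericity is necessary. We then show that every controller is limited by a nearly conserved quantity. It forces a recovery time quadratic in $H_0$, and it makes global rejection of arbitrarily small disturbances impossible. For triaxial bodies we attain both bounds up to constant factors, with no sizing condition. Two consequences stand out: the torque limit does not affect the asymptotic order, and arbitrarily small wheels achieve the same order as wheels of capacity $n\bar J$.

Several ingredients are classical. The nearly conserved quantity extends Brun's integral for a body in a fixed quadratic field [9]. We use Jurdjevic–Quinn damping [10], the uniform torque scaling of [1], and feedback in exponential coordinates [11]. Resonant tumbling was studied in [12], capture into resonance was proposed as a control method in [13], and residue calculations for resonant coefficients are standard [14].

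Section II presents the model and Section III the explicit law. Section IV proves the sharp recovery orders, Section V evaluates the bounds on an example, and Section VI concludes.

## II. Attitude Dynamics

### A. Problem Statement

A rigid body with inertia $J=J^T\succ0$, not necessarily diagonal, moves on a circular orbit and carries one wheel along each body axis. States and controls are *admissible* if $|h_i|\le h_{\max}$ and $|u_i|\le u_{\max}$. The state, $J$ and $n$ are known. An unknown measurable disturbance torque $d$ is zero unless stated otherwise.

We choose units with $n=\bar J=1$, so momenta are measured in $n\bar J$ and torques in $n^2\bar J$. Write $A=J^{-1}$ and $\Delta=1-\lambda_{\min}(J)$.

### B. Attitude Representation

The orbital frame has radial, along-track and normal axes $e_1,e_2,e_3$. The matrix $R\in SO(3)$ maps body to orbital coordinates, and $\gamma=R^Te_1$, $\alpha=R^Te_2$, $\beta=R^Te_3$. If $\omega$ is the inertial angular velocity in body coordinates and $\Omega=\omega-\beta$, then

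$$\dot R=R\,\Omega^\times,\qquad \dot\gamma=\gamma\times\omega+\alpha,\qquad\dot\beta=\beta\times\omega. \tag{1}$$

### C. Dynamics and Balance Laws

The total momentum $\Pi=J\omega+h$ obeys

$$\dot\Pi=\Pi\times\omega+\tau+d,\qquad \dot h=u,\qquad \tau=3\gamma\times J\gamma. \tag{2}$$

Let $G=\|\Pi\|$. Subtracting a multiple of the identity from $J$ shows that $\|\tau\|\le\frac32\Delta$. It also shows that the torque in orbital coordinates, $N(R)=3e_1\times RJR^Te_1$, is $3$-Lipschitz with respect to the rotation angle. Define

$$U=\tfrac32\gamma^TJ\gamma,\qquad \tilde U=\tfrac32(\det J)\gamma^TA\gamma,$$

$$W=\tfrac12\omega^TJ\omega+U,\qquad E=W-\beta^T\Pi,\qquad B=\tfrac12G^2-\tilde U.$$

Note that $0\le\tilde U\le\frac32$.

**Lemma II.1 (Balance laws).** *Along (1)–(2),*

$$\dot W=\omega^T(d-u)+3\gamma^TJ\alpha,\qquad \dot E=-\omega^Tu+\Omega^Td, \tag{3}$$

$$\dot B=h^T\tau-3(\det J)\gamma^TA\alpha+\Pi^Td. \tag{4}$$

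*Proof.* For every vector $\xi$,

$$\nabla U^T(\gamma\times\xi)=-\xi^T\tau,\qquad \nabla\tilde U^T(\gamma\times\xi)=(J\xi)^T\tau. \tag{5}$$

The second identity follows from $(\det J)\det[A\gamma,\gamma,\xi]=\det[\gamma,J\gamma,J\xi]$. Now differentiate, using (5) with $\xi=\omega$ and $\beta^T\tau=3\gamma^TJ\alpha$. ∎

The target is $\mathbf x_*=(R,\omega,h)=(R_*,\beta_*,0)$, where starred axes are evaluated at $R_*$.

**Assumption (A1):** $R_*JR_*^T=\operatorname{diag}(I_1,I_2,I_3)$ with $I_1\ne I_2$ and $I_1\ne I_3$.

Such a target exists exactly when $J$ is not a multiple of the identity. If $J$ is such a multiple, $G$ is conserved and global stabilization is impossible.

**Assumption (A2):** $h_{\max}\ge30$ and $u_{\max}\ge300$.

Assumption (A2) is used only in Section III.

## III. Feedback Control Law

### A. Detumbling and Pointing Laws

The controller starts in the *detumbling mode*

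$$u=s\,(h_c-h),\qquad h_c=\alpha_*+g(\omega),\qquad g(\omega)=\frac{\omega}{1+\|\omega\|}, \tag{6}$$

with $s=\min(1,u_{\max}/\|h_c-h\|_\infty)$. At the first time that the state lies in

$$\mathcal S=\{\|\omega\|\le3,\ \|h\|\le2\},$$

it switches permanently to the *pointing mode*, defined next.

The momentum error $p=R\Pi-I_3e_3$ satisfies, for $d=0$,

$$\dot p=-e_3\times p+N(R). \tag{7}$$

Fix $0<k\le\frac1{20}\min(|I_2-I_1|,|I_3-I_1|)$ and command the attitude

$$R_c=e^{\theta^\times}R_*,\qquad \theta=Kp,\qquad K=k\operatorname{diag}\Big(0,\frac1{I_3-I_1},\frac1{I_2-I_1}\Big).$$

Then $\|K\|\le1/20$ and $\dot R_c=w^\times R_c$, where $w=\int_0^1e^{r\theta^\times}\dot\theta\,dr$ is an elementary function of $(\theta,\dot\theta)$. Set

$$\omega_c=R^T(e_3+w),\qquad\omega_e=\omega-\omega_c,\qquad R_c^TR=e^{\rho^\times}.$$

The vector $\rho$ is chosen with $\|\rho\|\le\pi$ at the switch and is continued continuously. The control is

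$$u=\tau-\omega\times\Pi-J(\dot\omega_c-4\rho-4\omega_e). \tag{8}$$

All derivatives in this law are computed from (1) and (7). They do not involve $u$, so (8) is a closed-form feedback.

### B. Stability

**Lemma III.1 (Detumbling).** *Under (A1)–(A2), every solution of (6) from an admissible state enters the interior of $\mathcal S$.*

*Proof.* Let $y=h-\alpha_*$. While $\|y\|\ge1$ we have $\frac{d}{dt}\|y\|\le-s/(1+\|\omega\|)$. Thus $h$ is bounded, $s$ is bounded below, and $\|\omega\|$ grows at most linearly because $|\dot G|\le\frac32$. The integral of $s/(1+\|\omega\|)$ diverges, so $\|y\|<1$ at some time.

On $\{\|y\|<1\}$, the function $V=E-\|y\|-\log(1-\|y\|)$ has compact sublevel sets. Since $g^{-1}(y)=y/(1-\|y\|)$, equation (3) gives

$$\dot V=-s\,\big(\omega-g^{-1}(y)\big)^T\big(g(\omega)-y\big)\le0.$$

The map $g$ is strictly monotone, so equality requires $y=g(\omega)$. By LaSalle's principle, the solution approaches motions on which $u=0$ and $h=\alpha_*+g(\omega)$. On these motions $h$, $\omega$ and $\tau=\omega\times\Pi$ are constant. It suffices to show that $\|\omega\|\le2$ on them, since then $\|h\|\le5/3$.

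*Case 1 ($\gamma$ constant).* By (1), $\alpha$ is constant too. Hence $R$ is constant and $\|\omega\|=\|\beta\|=1$.

*Case 2 ($\tau\ne0$).* The vector $\gamma$ lies on the unit circle orthogonal to $\tau$. On this circle, $\tau^T(\gamma\times J\gamma)$ is proportional to the angular derivative of $\gamma^TJ\gamma$. It is therefore a trigonometric polynomial of zero mean, and takes the value $\|\tau\|^2/3$ at finitely many points. So Case 1 applies.

*Case 3 ($\tau=0$, $\gamma$ not constant).* Now $\gamma$ moves in a two-dimensional eigenspace of $J$, so $I_2=I_3$ and $\gamma_*^T\gamma\equiv0$. Suppose $\lambda=\|\omega\|>2$. If $\omega\parallel\gamma_*$, then $\tau=\omega\times\alpha_*\neq0$, a contradiction.

Otherwise the body axis $\gamma_*$ moves in inertial space as $b_0+b_1\cos\lambda t+b_2\sin\lambda t$, with $b_1,b_2$ orthogonal and nonzero. It stays orthogonal to $(\cos t,\sin t,0)$. The frequencies $1,\lambda-1,\lambda+1$ are distinct, so both $b_1$ and $b_2$ are normal to the orbit. This is again a contradiction. ∎

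**Theorem III.1 (Global asymptotic stability).** *Under (A1)–(A2), the controller (6), (8) makes $\mathbf x_*$ locally exponentially stable, and every solution from an admissible state converges to $\mathbf x_*$.*

*Proof.* By Lemma III.1 the switch occurs. Take that instant as $t=0$. Then $\|p\|\le6$, $\|w\|\le\|K\dot p\|\le7.5/20$ and $\|\omega_e\|<4.4$.

*Step 1 (attitude error).* Put $\varphi=\|\rho\|$. For $\varphi<2\pi$,

$$\dot\rho=\omega_e+\tfrac12\rho\times\omega_e+\Big(1-\frac\varphi2\cot\frac\varphi2\Big)\frac{\rho\times(\rho\times\omega_e)}{\varphi^2},\qquad\dot\omega_e=-4\rho-4\omega_e.$$

Hence $\rho^T\dot\rho=\rho^T\omega_e$ and $\omega_e^T\dot\rho\le\|\omega_e\|^2$. The quantity $\|\omega_e\|^2+4\varphi^2$ is nonincreasing, so

$$\|\omega_e\|^2+4\varphi^2\le4.4^2+4\pi^2<7.7^2. \tag{9}$$

In particular $\varphi<2\pi$ throughout. The vector $z=\omega_e+2\rho$ satisfies $z^T\dot z\le-2\|z\|^2$, and $\dot\varphi\le-2\varphi+\|z\|$. Thus $(\rho,\omega_e)\to0$ and

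$$\int_0^\infty\varphi\,dt\le\frac\pi2+\frac{4.4+2\pi}4<4.25.$$

*Step 2 (momentum).* Since $\theta\perp e_1$, we have $e^{-\theta^\times}e_1=\cos\|\theta\|\,e_1-\operatorname{sinc}\|\theta\|\,\theta\times e_1$. The matrix $\operatorname{diag}(0,I_2-I_1,I_3-I_1)$ maps $\theta\times e_1$ to $k\,p\times e_1$. Therefore

$$N(R_c)=-3k\operatorname{sinc}\|\theta\|\;e_1\times e^{\theta^\times}(p\times e_1),$$

and, for $\|\theta\|<\pi/2$,

$$p^TN(R_c)\le-3k\operatorname{sinc}\|\theta\|\cos\|\theta\|\,(p_2^2+p_3^2). \tag{10}$$

While $\|p\|\le19$ we have $\|\theta\|\le0.95$, and (7), (10) give $\frac d{dt}\|p\|\le3\varphi$. Consequently

$$\|p(t)\|\le6+3(4.25)<19\qquad\text{for all }t\ge0. \tag{11}$$

*Step 3 (convergence).* The variables $(\rho,\omega_e,p)$ determine the state, and vanish at $\mathbf x_*$. Since $\|p\|-3\int_0^t\varphi$ is nonincreasing, $\|p\|$ converges. On the limit set, $\rho=\omega_e=0$ and $\|p\|$ is constant. Then (10) gives $p_2=p_3=0$, and (7) gives $p_1=0$.

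*Step 4 (local stability).* Near $\mathbf x_*$ the switch is immediate. The linearization is block triangular, with diagonal blocks

$$\ddot\rho+4\dot\rho+4\rho=0,\qquad \dot p=(p_2,\,-p_1-3kp_2,\,-3kp_3)^T.$$

Both are exponentially stable. ∎

Here GAS refers to the switched controller initialized in the detumbling mode. Continuous time-invariant feedback cannot globally stabilize an attitude [15].

### C. Safety

**Theorem III.2 (Constraint satisfaction).** *Under the hypotheses of Theorem III.1, the state and control are admissible for all $t\ge0$.*

*Proof.* In the detumbling mode, $s$ enforces the torque limit. Each $h_i$ moves toward $h_{c,i}\in(-2,2)$, so the momentum limit also holds.

In the pointing mode, (9) and (11) give, in turn,

$$\|\dot p\|\le20.5,\quad\|w\|\le1.025,\quad\|\Omega\|<8.73,\quad\|\omega\|<9.73,\quad G\le20.$$

Hence $\|h\|\le G+\|\omega\|<29.8$. Next, $\|\ddot p\|\le\|\dot p\|+3\|\Omega\|<47$, so $\|\dot w\|\le\|\ddot\theta\|+\frac12\|\dot\theta\|^2<3$. It follows that $\dot\omega_c=-\Omega\times\omega_c+R^T\dot w$ has norm below $21$. By (9) and Cauchy–Schwarz, $4\|\rho+\omega_e\|<35$. Thus $\|u\|<1.5+195+21+35<300$. ∎

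**Remark III.1 (Small disturbances).** For every $G_0$ and every neighborhood of $\mathbf x_*$ there is $\bar d>0$ with the following property. If $G(0)\le G_0$ and $\|d\|\le\bar d$, the constraints hold and the state eventually stays in that neighborhood.

Indeed, (6) is safe for any $d$. By Lemma III.1, compactness and continuous dependence, it reaches $\mathcal S$ in uniformly bounded time when $\bar d$ is small. The pointing mode starts in a compact set, has strict constraint margins, and converges to an exponentially stable equilibrium. Continuous dependence on a finite interval and a local quadratic Lyapunov function then give the claim.

## IV. Extension to Fast Tumbles and Disturbances

We now allow arbitrary $h_{\max},u_{\max}>0$ and ask what any controller can achieve.

### A. Limits and Their Sharpness

Let $T^*(G_0)$ be the supremum, over admissible states with $G\le G_0$, of the infimal admissible time to reach $\mathbf x_*$ when $d=0$. Let $G^*(\bar d)$ be the supremum of the values $G_0$ such that, from each of these states, some causal admissible controller keeps $G$ bounded for all $\|d\|\le\bar d$. Put

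$$L=\tfrac32\Delta\,(1+\sqrt3\,h_{\max}).$$

**Theorem IV.1 (Limits of every controller).** *For any inertia and any admissible motion:*

*(a) If $d=0$, then $|G(t)^2-G(0)^2|\le2Lt+3$.*

*(b) If $\bar d>0$ and $G(0)^2>3+L^2/\bar d^{\,2}$, the disturbance $d=\bar d\,\Pi/G$ forces $G\to\infty$.*

*Proof.* The eigenvalues of $(\det J)A$ differ by at most $\Delta$, and $\gamma\perp\alpha$. Thus (4) gives

$$|\dot B-\Pi^Td|\le L, \tag{12}$$

which proves (a). In (b), $2B(0)>L^2/\bar d^{\,2}$ and $\dot B\ge\bar d\sqrt{2B}-L$. ∎

**Theorem IV.2 (Sharp recovery orders).** *Suppose the three principal moments are distinct. There is $\mu>0$, depending only on their ratios, with the following property. For all $h_{\max},u_{\max}>0$, setting $\Gamma=\mu(1+h_{\max})$, there are constants $G_1,C_1$ depending on $J$ and the limits such that:*

*(a) A causal admissible controller brings every admissible state with $G(0)=G_0\ge G_1$ to $\{G\le G_1\}$ within time $G_0^2/\Gamma$. It does so with $G\le2G_0$, for every disturbance with $\|d\|\le\Gamma/G_0$.*

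*(b) For every $G_0$ and every target satisfying (A1),*

$$\frac{G_0^2-4}{2L}\le T^*(G_0)\le\frac{G_0^2}{\Gamma}+C_1.$$

*(c) For $0<\bar d<\Gamma/G_1$,*

$$\frac{\Gamma}{\bar d}\le G^*(\bar d)\le\sqrt{3+L^2/\bar d^{\,2}}.$$

Since $L<3(1+h_{\max})$, the bounds match in order. Restoring units gives the laws in the abstract.

Formula (4) suggests driving $h$ against $\tau$, but $\tau$ oscillates at a frequency of order $G$, which the motors cannot follow. Instead we keep $h$ almost constant and choose a tumble on which the right side of (4) has negative mean.

In Sections IV-B to IV-D, body vectors are written in principal axes, with $A=\operatorname{diag}(A_1,A_2,A_3)$, $A_1<A_2<A_3$ and $J_j=1/A_j$. We enforce $\|u\|\le u_{\max}$ and $\|h\|\le h_{\max}$, which imply admissibility. Constants $c,C>0$ and those in $O(\cdot)$ depend only on $J$ and the limits.

### B. A Resonance with Nonzero Effect

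Let $\nu=\Pi/G$ and $f(\nu)=\nu^TA\nu$. Let $(\phi,\vartheta,\ell)$ be the 3-1-3 Euler angles of the body relative to a frame $\mathcal F$ whose third axis is along the momentum. Then $\nu=(\sin\vartheta\sin\ell,\sin\vartheta\cos\ell,\cos\vartheta)$. The first axis of $\mathcal F$ plus $i$ times the second has body coordinates $e^{i\phi}\mathsf m(\nu)$, where

$$\mathsf m(\nu)=\frac{\nu\times e_3+i(\nu_3\nu-e_3)}{\sqrt{1-\nu_3^2}}. \tag{13}$$

Consider the free motion $\nu'=\nu\times A\nu$, with time $s$, $f\in(A_2,A_3)$ and $\nu_3>0$. It satisfies

$$\phi'=a(\ell):=A_1\sin^2\ell+A_2\cos^2\ell,\qquad \ell'=\varpi(\ell,f):=\sqrt{(f-a)(A_3-a)}.$$

The integral $\int_0^\pi a/\varpi\,d\ell$ is continuous in $f$ and diverges as $f\downarrow A_2$. We may therefore fix $f_*\in(A_2,A_3)$ such that

$$\Phi(\ell):=\int_0^\ell\frac{a(\ell')}{\varpi(\ell',f_*)}\,d\ell'\quad\text{satisfies}\quad\Phi(\pi)\in\pi\mathbb Z.$$

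On this level, $m(\ell)=e^{i\Phi(\ell)}\mathsf m(\nu(\ell))$ is $2\pi$-periodic. Let $\langle\cdot\rangle$ denote the time average on this free motion, that is, the average in $\ell$ with weight $1/\varpi$.

**Lemma IV.1.** *The numbers $\mu_1=(J_2-J_1)\langle m_1m_2\rangle$ and $\mu_2=i(\det J)\langle m^TAm\rangle$ are nonzero.*

*Proof.* After a time shift, $\nu=(c_1\operatorname{cn}\lambda s,c_2\operatorname{sn}\lambda s,c_3\operatorname{dn}\lambda s)$, with nonzero constants and modulus in $(0,1)$ [16, §37]. Let $P=2\mathsf K/\lambda$ and $P'=2\mathsf K'/\lambda$, where $\mathsf K,\mathsf K'$ are the complete elliptic integrals. The rectangle with vertices $\pm P/2$ and $\pm P/2+iP'$ contains one pole of $\nu$. In a coordinate $z$ centered there, $\nu=b/z+O(z)$ with all $b_j\ne0$. Euler's equation gives $b\times Ab=-b$.

The vector $m$ is inertially fixed, so

$$m'=m\times A\nu,\qquad\nu\times m=-im. \tag{14}$$

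The linear equation continues $m$ analytically away from the poles of $\nu$. At such a pole, $\phi'=(f_*-A_3\nu_3^2)/(1-\nu_3^2)$ is holomorphic. Formula (13) then shows that every branch of $m$ is single-valued nearby, with a simple pole whose residue is parallel to that of $\nu$. Hence $m$ is meromorphic on $\mathbb C$, and

$$m=\kappa\,(b/z+m_0+O(z)),\qquad\kappa\ne0.$$

The terms of order $z^{-1}$ in (14) give $m_0\times Ab=0$ and $b\times m_0=-ib$. Thus $m_0=iAb$.

Taking the dot and cross products of $b\times Ab=-b$ with $Ab$ gives $b^TAb=0$ and $b^TA^2b=-1$. Therefore

$$\operatorname{Res}m^TAm=-2i\kappa^2\ne0,\qquad\operatorname{Res}m_1m_2=i\kappa^2(A_1+A_2)b_1b_2\ne0.$$

Let $F$ be either function. The time $P$ advances $\ell$ by $\pi$, so resonance gives $m(s+P)=\pm\operatorname{diag}(-1,-1,1)m(s)$. Hence $F(s+P)=F(s)$.

Also $\nu(s+iP')=D\nu(s)$, where $D=\operatorname{diag}(-1,1,-1)$ is a rotation commuting with $A$. Thus $Dm(s+iP')$ solves (14). The solutions of (14) form a complex line, so $F(s+iP')=\Lambda F(s)$ for some constant $\Lambda$. Integrating around the rectangle gives

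$$(1-\Lambda)P\langle F\rangle=2\pi i\operatorname{Res}F\ne0.\qquad∎$$

We take $\mu=\min(|\mu_1|,|\mu_2|)/80$. In the next two subsections we assume $\|d\|\le2\Gamma/G$.

### C. Capture

The body must first reach $f=f_*$. Near a spin about a principal axis, the gravity torque can dominate the effect of weak wheels. We remove it by correcting $f$.

**Lemma IV.2.** *If $G_0=G(0)$ is large and $h(0)=0$, a causal admissible controller reaches $h=0$ and $f=f_*+O(G^{-2})$ in time $O(G_0)$, with $G=G_0+O(1)$ throughout.*

*Proof. Step 1 (corrected level).* The critical points of $f$ on the sphere are $\pm e_j$, and they are nondegenerate. Let $\delta$ be the distance from $\nu$ to this set.

For $\{i,j,l\}=\{1,2,3\}$, the diagonal entries $i$ and $l$ of $J+A_j(\det J)A$ both equal $J_i+J_l$. On $\|\gamma\|=1$, the function $2U+2A_j\tilde U$ is therefore affine in $\gamma_j^2$. By interpolation at $A_1,A_2,A_3$, choose polynomials $Q_0,Q_1$ such that

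$$q_1=2U+2f\tilde U-Q_0(f)-Q_1(f)(\gamma^T\nu)^2$$

vanishes whenever $\delta=0$. Then $q_1$ and its tangential derivatives in $\gamma$ are $O(\delta)$. Define

$$q_2=-2Q_1(f)(\gamma^T\nu)^2\tilde U,\qquad\tilde f=f+q_1/G^2+q_2/G^4.$$

Let $\mathcal X$ be differentiation along $(\nu',\gamma')=(\nu\times A\nu,\gamma\times A\nu)$. It annihilates $f$ and $\gamma^T\nu$, so (5) gives

$$\mathcal Xq_1=-2(A\nu-f\nu)^T\tau,\qquad\mathcal Xq_2=-2Q_1(f)(\gamma^T\nu)^2\nu^T\tau.$$

When $h=d=0$ we have $\dot\nu=G\nu\times A\nu+\tau_\perp/G$, where $\perp$ denotes projection onto $\nu^\perp$. The terms of order $G^{-1}$ in $\dot{\tilde f}$ cancel, leaving

$$\dot{\tilde f}=G^{-3}(\partial_\nu q_1\,\tau_\perp+\mathcal Xq_2)+O(\delta G^{-2}+G^{-4}).$$

At $\delta=0$, the identities $\nabla f=0$ and $\gamma^T\tau=0$ give $\partial_\nu q_1\,\tau_\perp=2Q_1(f)(\gamma^T\nu)^2\nu^T\tau$. So the smooth expression in parentheses is $O(\delta)$, and

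$$\dot{\tilde f}=O(\delta G^{-2}+G^{-4})\qquad\text{when }h=d=0. \tag{15}$$

*Step 2 (one control step).* Start at time $t_k$ with $h=0$ and $G=G_k$. Put $\epsilon=G_k^{-2}$ and $s=G_k(t-t_k)\in[0,1]$. Apply $h=y(s)/G_k$, so that $u=y'(s)$. Then

$$\nu'=\frac G{G_k}\nu\times A\nu-\epsilon\,\nu\times Ay+\epsilon\frac{G_k}G(\tau+d)_\perp,\qquad\Big(\frac G{G_k}\Big)'=\epsilon\,\nu^T(\tau+d). \tag{16}$$

Let $\bar\nu(s)$ be the free motion from $\nu(t_k)$. Given a tangent vector $v$ at $\bar\nu(1)$, let $v(s)$ solve the variational equation along $\bar\nu$ with $v(1)=v$. Choose

$$y(s)=6s(1-s)\,J\big(\bar\nu(s)\times v(s)\big).$$

This input vanishes at both ends. For a fixed $v_0>0$ and large $G$, it is admissible whenever $\|v\|\le v_0$.

Compare the resulting motion with the *coasting* motion, $h=d=0$, from the same state. By Gronwall's inequality, their values of $\nu$, $R$ and $G/G_k$ differ by $O(\epsilon)$. Since $d=O(\epsilon^{1/2})$, the second equation in (16) improves the last difference to $O(\epsilon^{3/2})$. Moreover, $-\bar\nu\times Ay=6s(1-s)v(s)$. Variation of constants shows that the final values of $\nu$ differ by $\epsilon v+O(\epsilon^{3/2})$.

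By (16), $\delta+\epsilon$ varies by at most a constant factor during the step. Evaluate $\delta$, $\mathsf g=\nabla_\nu\tilde f$ and the spherical Hessian of $f$ at the coasting endpoint. Identify $v$ with its projection on the tangent plane there, which changes it by $O(\epsilon)$. We have $\mathsf g=\nabla f+O(\epsilon)$, while $\partial_\gamma\tilde f$ and $G\partial_G\tilde f$ are $O(\epsilon(\delta+\epsilon))$. Taylor's formula and (15) give

$$\tilde f(t_{k+1})-\tilde f(t_k)=\epsilon\,\mathsf g^Tv+\tfrac12\epsilon^2\operatorname{Hess}f(v,v)+O\big(\epsilon^{3/2}(\delta+\epsilon)\big). \tag{17}$$

*Step 3 (progress).* Suppose $\tilde f<f_*$, so that $\nu$ is away from the maxima of $f$. Fix a large constant $M$.

- If $\delta\ge M\epsilon$, then $\|\mathsf g\|\ge c\delta$. Take $v=v_0\mathsf g/\|\mathsf g\|$. For large $M$, the first term in (17) dominates.
- If $\delta<M\epsilon$, then $\nu$ is near a minimum or a saddle. Take $v$ of length $v_0$ along the top eigenvector of the Hessian, with $\mathsf g^Tv\ge0$. The second term is at least $c\epsilon^2$.

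In both cases, for large $G$, the increment lies between $c\epsilon(\delta+\epsilon)$ and $C\epsilon(\delta+\epsilon)$. If $\tilde f>f_*$, then $\nu$ is away from the minima, and the same construction applies to $-\tilde f$. The choice of $v$ depends only on the state at $t_k$.

Let $\varrho(\xi)=\min_j|\xi-A_j|$. On the interval crossed by $\tilde f$ in one step, $\varrho\le C(\delta+\epsilon)^2$. So $\int\varrho^{-1/2}d\xi\ge c\epsilon$ over that interval. Since $\varrho^{-1/2}$ is locally integrable, $\tilde f$ crosses $f_*$ within $O(G_0^2)$ steps, provided $G\in[G_0/2,2G_0]$. These steps take time $O(G_0)$. Over that time (12) gives $G=G_0+O(1)$, which verifies the proviso. At the crossing, $f=f_*+O(G^{-2})$. ∎

### D. Locking

Set $h_0=\eta e_3$, with $\eta=h_{\max}/2$ if $h_{\max}|\mu_1|\ge4|\mu_2|$ and $\eta=0$ otherwise. In either case,

$$|\eta\mu_1\pm\mu_2|\ge\tfrac13\big(\tfrac12h_{\max}|\mu_1|+|\mu_2|\big). \tag{18}$$

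Define the detuning $\chi=2(W-f_*B)/G$. From the definitions and Lemma II.1,

$$\chi=G(f-f_*)-2h^TA\nu+O(G^{-1}),\qquad\dot\chi=-2(A\nu)^Tu+O\Big(\frac{1+|\chi|}G\Big). \tag{19}$$

**Lemma IV.3.** *For every sufficiently large constant $X$ there is $T>0$ with the following property for all large $G$. If*

$$|\chi|\le X,\qquad\|h-h_0\|\le G^{-1/2}, \tag{20}$$

*a causal admissible control of duration $T$ decreases $B$ by at least $\Gamma T$ and restores (20).*

*Proof.* We choose $T$ below, independently of $G$. In this proof, constants may also depend on $X$ and $T$.

*Step 1 (slow variables).* During the interval, $\chi$ is bounded, $G$ changes by $O(1)$, and $f=f_*+O(G^{-1})$. Reversing two principal axes if necessary, assume $\nu_3>0$.

Fix an inertial frame $\mathcal F_0$ with third axis along the initial momentum. Obtain $\mathcal F$ from it by the smallest rotation aligning that axis with the current momentum. The displacement and angular velocity of $\mathcal F$ are $O(G^{-1})$.

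The Euler rates are linear in $\omega=GA\nu-Ah$. Hence $\dot\phi=Ga$ and $\dot\ell=G\varpi(\ell,f)$, up to terms linear in $h$ and errors $O(G^{-1})$. Expanding in $f-f_*$ and using (19), the phase $\psi=\phi-\Phi(\ell)$ satisfies

$$\dot\psi=-\kappa_1(\ell)\chi+\kappa_2(\ell)^Th+O(G^{-1}),\qquad\kappa_1=\frac a{2(f_*-a)}>0, \tag{21}$$

where $\kappa_2$ is smooth and $2\pi$-periodic.

Also $\dot\ell=G(0)\varpi(\ell,f_*)+O(1)$. Let $F(\ell,t)$ be smooth and periodic in $\ell$, and uniformly Lipschitz in $t$ on a bounded number of pieces. Write $F-\langle F\rangle=\varpi\,\partial_\ell F_1$ with $F_1$ periodic. Integration by parts gives

$$\int_0^t(F-\langle F\rangle)\,dt'=O(G^{-1}),\qquad0\le t\le T. \tag{22}$$

*Step 2 (phase control).* For a piecewise constant scalar $v(t)$ with $|v|\le u_{\max}/2$, apply

$$u=-v(t)\,\nu_1e_1-(h-h_0).$$

Since $\langle\nu_1\rangle=0$, (22) gives $h(t)-h_0=e^{-t}(h(0)-h_0)+O(G^{-1})$. The control is thus admissible for large $G$, and the second inequality in (20) is restored.

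By (19), (21) and (22), the pair $(\chi,\psi)$ follows, within $O(G^{-1/2})$, the solution of

$$\dot\chi=2A_1\langle\nu_1^2\rangle v,\qquad\dot\psi=-\langle\kappa_1\rangle\chi+\langle\kappa_2\rangle^Th_0. \tag{23}$$

This is a double integrator. For any $\varsigma=\pm1$ and $\psi_0$, we can steer it onto the motion $\psi=\varsigma t+\psi_0\pmod{2\pi}$ at a fixed time $T_0=T_0(X)$. Indeed, take $v=v_1+v_2\operatorname{sign}(T_0/2-t)$. A value $v_1$ of order $T_0^{-1}$ sets the rate, and a value $v_2$ of order $T_0^{-2}$ sets the phase. Both are small enough when $T_0$ is large.

Then apply $v=0$ for $N_o$ orbits, so that $T=T_0+2\pi N_o$. In (23), the final value of $\chi$ is one of two constants independent of $X$. This restores the first inequality in (20) for large $X$.

*Step 3 (mean unloading).* In $\mathcal F_0$, write the radial unit vector as $(\operatorname{Re}\zeta,\operatorname{Im}\zeta,r_3)$. Here $r_3$ is a sinusoid of frequency one and $\zeta=\zeta_+e^{it}+\zeta_-e^{-it}$. The orbital plane meets $\{r_3=0\}$, so $|\zeta_+|+|\zeta_-|=\max|\zeta|=1$. Choose $\varsigma$ with $|\zeta_\varsigma|\ge\frac12$.

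Put $\xi=\bar\zeta_\varsigma e^{i\psi_0}$ and $\xi'=\bar\zeta_{-\varsigma}e^{i\psi_0}$. On $[T_0,T]$, up to $O(G^{-1/2})$,

$$\gamma=r_3\nu+\operatorname{Re}\big[(\xi+\xi'e^{2i\varsigma t})m\big],\qquad\alpha=\dot r_3\nu+\operatorname{Re}\big[i\varsigma(-\xi+\xi'e^{2i\varsigma t})m\big].$$

Average first over an orbit at fixed $\ell$. For real symmetric $S$, the number $m^TS\bar m=\operatorname{tr}S-\nu^TS\nu$ is real. Consequently:

- $\gamma^TA\alpha$ averages to $\frac12\operatorname{Re}(-i\varsigma\xi^2m^TAm)$;
- $\gamma_1\gamma_2$ averages to $\frac12\operatorname{Re}(\xi^2m_1m_2)$ plus a constant multiple of $\nu_1\nu_2$.

Now $\langle\nu_1\nu_2\rangle=0$ by the symmetry $\ell\mapsto-\ell$, and $h_0^T\tau=3\eta(J_2-J_1)\gamma_1\gamma_2$. By (4) and (22), the mean of $\dot B-\Pi^Td$ on $[T_0,T]$ is

$$\tfrac32\operatorname{Re}\big[\xi^2(\eta\mu_1+\varsigma\mu_2)\big]+O(G^{-1/2}).$$

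Choose $\psi_0$ to make the bracket real and negative. By (18) and $|\xi|\ge\frac12$, the leading term is at most $-5\Gamma$.

Using (12) on $[0,T_0]$ and $|\Pi^Td|\le2\Gamma$, we obtain

$$B(T)-B(0)\le(L+5\Gamma)T_0-3\Gamma T+O(G^{-1/2}).$$

Choose $N_o$ so that $\Gamma T\ge(L+5\Gamma)T_0$, and then take $G$ large. ∎

### E. Final Approach and Proof of Theorem IV.2

The last step uses the recurrence method of [8].

**Lemma IV.4.** *Under (A1), with $d=0$ and any positive limits, $T^*(G_0)<\infty$ for every $G_0$.*

*Proof.* We use two standard facts about analytic control-affine systems on a connected manifold, with controls in a neighborhood of zero and full Lie rank everywhere [17, Chs. 3–4]. First, if the drift is complete and its Poisson-stable points are dense, the system is controllable. Second, the set that can be steered to a given point in time at most one has nonempty interior.

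Bring $h$ to zero, in bounded time, and work on the manifold where $|h_i|<h_{\max}$. The drift $Z$ preserves Haar measure times Lebesgue measure in $(R,\Pi,h)$. It also preserves $h$ and $E$, whose sublevel sets have finite measure. Poincaré recurrence gives dense Poisson-stable points.

For the rank, use coordinates $(R,p,h)$. The brackets $[\partial_{h_i},Z]$ span the left-invariant fields on $SO(3)$. Bracketing these repeatedly with $Z$ gives fields $Y$ whose $p$-components $Y_p(R)$ are the successive derivatives of $N(R)$. The range of $N$ lies in $e_1^\perp$, is not $\{0\}$, and is invariant under rotations about $e_1$. By analyticity, the derivatives span $e_1^\perp$ at every $R$. By (7), the $p_1$-component of $[Y,Z]$ is $\pm e_2^TY_p$. So the rank is nine.

Every state can therefore reach an open set from which $\mathbf x_*$ is reachable in unit time. The same control works for nearby states, and compactness gives a uniform time. ∎

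*Proof of Theorem IV.2.* (a) Take $G_1$ large, and stop as soon as $G\le G_1$. While $G\le2G_0$, the disturbance satisfies $\|d\|\le2\Gamma/G$.

Bring $h$ to zero, apply Lemma IV.2, and ramp $h$ to $h_0$. This takes time $O(G_0)$, so $B\le G_0^2/2+O(G_0)$ by (12). By (19), condition (20) now holds with a fixed $X$. Apply Lemma IV.3 repeatedly. Throughout, $G\le G_0+O(1)\le2G_0$. Since $B\ge-\frac32$, the process stops within time $G_0^2/(2\Gamma)+O(G_0)\le G_0^2/\Gamma$.

(b) At the target, $G=I_3\le1$, so Theorem IV.1(a) gives the lower bound. Part (a) and Lemma IV.4 give the upper bound, with $C_1=T^*(G_1)$.

(c) The upper bound is Theorem IV.1(b). For the lower bound, let $G_0=\Gamma/\bar d>G_1$. Apply $u=0$ until $G=G_0$, run the controller of part (a), and repeat. Since $|\dot G|$ is bounded, the repetitions do not accumulate, and $G\le2G_0$ for all time. ∎

## V. Numerical Example

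We evaluate the bounds for the spacecraft of [1]; no simulation is involved. Its principal moments are $15$, $10$ and $8$ kg m², with $h_{\max}=5$ N m s and $u_{\max}=0.3$ N m. Take $n=1.1\times10^{-3}$ rad/s.

Assumption (A2) asks for about $0.5$ N m s and $5.5\times10^{-3}$ N m. It holds with a wide margin, so the explicit law recovers this spacecraft from every admissible state.

In normalized units, $L\approx368$. By Theorem IV.1, no controller can reach the target from $H_0=50$ N m s in less than about 130 days. An adverse disturbance of $10^{-6}$ N m makes recovery impossible above approximately $110$ N m s, although it is less than a tenth of the peak gravity-gradient torque.

## VI. Conclusion

In a circular orbit, explicit feedback, global stability and hard wheel constraints are compatible without any bound on the total momentum, provided the body is nonspherical and the wheels satisfy (A2). For triaxial bodies and arbitrary wheels, the recovery time is quadratic in the momentum, and the point of no return is inversely proportional to the disturbance.

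The controller attaining these orders uses model prediction and is not closed-form. We do not claim that the explicit law attains them, and we have not evaluated $\mu$ or $G_1$. Open problems include a single closed-form law with the optimal orders, the exact asymptotic constants, matching bounds for axisymmetric bodies, and eccentric orbits.
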